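# Existence and nonexistence for state-dependent subdifferential inclusions without growth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le solved the inclusion $\dot x\in f(t,x)-A_{t,x}(x)$ in $\mathbb R^n$, for continuous $f$ of linear growth, under two hypotheses on the maximal monotone operators. They are Lipschitz in Vladimirov's pseudo-distance, with constant $L_2<1$ in the state, and their minimal sections grow linearly. We remove the second hypothesis for subdifferentials of convex functions and show that a new threshold for $L_2$ appears. If $L_2$ is below an absolute positive constant, Lipschitz solutions exist in every dimension. For $L_2=12/13$, we construct a planar problem with no absolutely continuous solution on any initial interval. Our bound on the speed is doubly exponential in $n$, and a second example shows that this order is needed for every fixed $L_2>0$. The exact value of the threshold remains open.

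**Keywords** Differential inclusions, subdifferentials, state dependence, Vladimirov pseudo-distance, nonexistence

**AMS subject classifications** 34A60, 47H05, 47J22, 49J40

## 1 Introduction

We consider the problem
$$
\dot x(t)\in f(t,x(t))-A_{t,x(t)}(x(t))\ \text{ a.e.},\qquad x(t_0)=x_0\in\operatorname{dom}A_{t_0,x_0},\tag{1}
$$
where each $A_{t,x}$ is a maximal monotone operator on $\mathbb R^n$ and $f$ is continuous with linear growth. Solutions are required to be absolutely continuous. Le [10, Theorem 3.1] obtained a Lipschitz solution under the conditions
$$
\operatorname{dis}(A_{t,x},A_{s,y})\le L_1|t-s|+L_2|x-y|\tag{2}
$$
with $L_2<1$, where $\operatorname{dis}$ is Vladimirov's pseudo-distance, and
$$
|A^0_{t,x}(y)|\le c_A(1+|x|+|y|),\qquad y\in\operatorname{dom}A_{t,x}.\tag{3}
$$
The bound $1$ on $L_2$ is already optimal for state-dependent sweeping processes [9]. Our subject is condition (3), which excludes barrier functions and superquadratic potentials.

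For time-dependent operators, Vladimirov [13] worked with domains having nonempty interior, and Kunze and Monteiro Marques [8] used linear growth instead. Later results weaken the growth condition but keep it. Camlibel, Iannelli and Tanwani [3] impose it on bounded sets, and Jourani and Torres-Valdebenito [5] allow a constant that is integrable in time. It is also assumed in the state-dependent results of [12].

There is a separate theory of time-dependent subdifferentials, which needs no growth condition but controls the variation of the *values* of the potentials [6]. Condition (2) gives no such control. For example, the potentials $y^2/2+w(t)y$ satisfy (2) whenever $w$ is $\frac12$-Hölder continuous, even if $w$ is nowhere differentiable.

We assume (2) and that each $A_{t,x}$ is the subdifferential of a proper lower semicontinuous convex function. We assume nothing about growth or about the interior of the domains. The results are as follows.

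- If $L_2\le 2^{-94}$, problem (1) has a Lipschitz solution on the whole time interval, in every dimension (Theorem 3.1).
- For $n\ge2$ and $L_2=12/13$, problem (1) may have no solution, even locally in time (Theorem 4.1).
- The speed bound in Theorem 3.1 has the form $\exp(\exp(O(n)))$. This order cannot be lowered for any fixed $L_2>0$ (Theorem 4.2).

Let $\ell_n$ be the supremum of the numbers $L\in[0,1)$ such that all these problems in $\mathbb R^n$ with $L_2\le L$ have local solutions. Together with Remark 3.2, our results give
$$
\ell_1=1,\qquad 2^{-94}\le \ell_n\le \tfrac{12}{13}\quad(n\ge2).
$$
Thus, uniformly in $n\ge2$, the threshold stays away from both $0$ and $1$. The numerical constants are not optimized. To our knowledge, Theorem 3.1 is new even for $L_2=0$.

The existence proof adapts several known ideas. We compare the trajectory with that of a frozen operator, as in Schauder theory. The comparison rests on a multiscale form of the transportation formula for enlargements of monotone operators [2], and it needs a Hölder exponent above $1/2$, as Young's integral does [14]. Finite dimension enters through a packing argument, in the spirit of the length estimates for steepest descent and self-contracted curves [4, 11].

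Section 2 collects the tools and Section 3 proves existence. Section 4 contains the two examples. Section 5 gives applications, and Section 6 concludes.

## 2 Mathematical background

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $N_C$ for the normal cone of a closed convex set $C$, and $d_H$ for the Hausdorff distance. The element of least norm in $A(y)$ is $A^0(y)$. For maximal monotone $A,B$ and $d\ge0$, the inequality $\operatorname{dis}(A,B)\le d$ means that
$$
\langle a-b,y-z\rangle\ge-d\,(1+|a|+|b|)\qquad\text{for all }a\in A(y),\ b\in B(z).
$$

We use the following facts from [1]. For $\mu>0$, the Yosida approximation $A^\mu$ is defined on all of $\mathbb R^n$ by
$$
a=A^\mu(y)\iff a\in A(y-\mu a).
$$
It is $1/\mu$-Lipschitz, and $|A^\mu(y)|\le|A^0(y)|$ on $\operatorname{dom}A$. If $A=\partial\varphi$, then $A^\mu$ is the gradient of a convex function, the Moreau envelope of $\varphi$.

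**Lemma 2.1.** *If $\operatorname{dis}(A,B)\le d$, then $\operatorname{dis}(A^\mu,B^\mu)\le d$. For fixed $A$, $\mu$ and $y$, we have $B^\mu(y)\to A^\mu(y)$ as $d\to0$.*

*Proof.* For $a=A^\mu(y)$ and $b=B^\mu(z)$ we have
$$
\langle a-b,y-z\rangle\ge\mu|a-b|^2-d(1+|a|+|b|).
$$
This gives the first claim. Taking $z=y$ gives $\mu|a-b|^2\le d(1+2|a|+|a-b|)$, and hence the second. ∎

The next lemma is a form of the classical smoothing effect of gradient flows.

**Lemma 2.2.** *Let $\phi$ be convex with Lipschitz gradient, and let $\dot u=-\nabla\phi(u)$. Then $|\dot u|$ is nonincreasing, and for $s<t$,*
$$
\phi(u(s))-\phi(u(t))=\int_s^t|\dot u|^2,\qquad |\dot u(t)|\le\frac{|u(t)-u(s)|}{t-s}.
$$

*Proof.* The first two facts are standard [1]. By convexity, for $r<t$,
$$
-\frac12\frac{d}{dr}|u(r)-u(t)|^2\ge\phi(u(r))-\phi(u(t))\ge(t-r)|\dot u(t)|^2.
$$
Integrate over $r\in[s,t]$. ∎

We also need to pass an approximate graph relation from one operator to a nearby one.

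**Lemma 2.3.** *Let $\phi,\psi$ be differentiable convex functions on $\mathbb R^n$ with $\operatorname{dis}(\nabla\phi,\nabla\psi)\le d$. Let $x,a\in\mathbb R^n$ and $g,\delta\ge0$ satisfy*
$$
\langle a-\nabla\phi(y),x-y\rangle\ge-g-\delta|\nabla\phi(y)|\qquad\text{for all }y.
$$
*Then, for every $z$ and $c=\nabla\psi(z)$,*
$$
\langle a-c,x-z\rangle\ge-2g-2d-(\delta+d)|a|-(\delta+3d)|c|.
$$

*Proof.* Put $m=(x+z)/2$, $w=(x-z)/2$ and $r=(\delta+d)/2$. Let $y$ minimize $\phi$ on $m+r\mathbb B$, and put $b=\nabla\phi(y)$ and $p=m-y$. Then $|p|\le r$, and optimality gives $\langle b,p\rangle=r|b|$. The hypotheses give
$$
\langle a-b,w+p\rangle\ge-g-\delta|b|,\qquad \langle b-c,w-p\rangle\ge-d(1+|b|+|c|).
$$
When these are added, the terms in $b$ cancel. We obtain
$$
\langle a-c,w\rangle\ge-g-d-d|c|-r(|a|+|c|),
$$
and it remains to multiply by $2$. ∎

## 3 Existence of solutions

Fix $T>0$. We work under the following assumptions.

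**Assumption 1.** For each $(t,x)\in[0,T]\times\mathbb R^n$, we have $A_{t,x}=\partial\varphi_{t,x}$ with $\varphi_{t,x}$ proper, lower semicontinuous and convex. Condition (2) holds with constants $L_1,L_2\ge0$.

**Assumption 2.** The map $f:[0,T]\times\mathbb R^n\to\mathbb R^n$ is continuous and $|f(t,x)|\le c_f(1+|x|)$.

A pair $(t_0,x_0)$ is *admissible* if $0\le t_0<T$ and $x_0\in\operatorname{dom}A_{t_0,x_0}$. Put
$$
\ell:=2^{-94},\qquad K_n:=2^{2^{33n}}.
$$

**Theorem 3.1 (Existence).** *Let Assumptions 1 and 2 hold with $L_2\le\ell$. For every admissible $(t_0,x_0)$, problem (1) has a Lipschitz solution on $[t_0,T]$ such that, for a.e. $t$,*
$$
|\dot x(t)|\le K_n\Big(1+L_1+|A^0_{t_0,x_0}(x_0)|+\max_{t_0\le s\le t}|f(s,x(s))|\Big).\tag{4}
$$

The main step is an a priori estimate for smooth potentials.

### 3.1 Comparison with a frozen gradient flow

A *system* on an interval $J$ consists of convex functions $(\phi_t)_{t\in J}$ on $\mathbb R^n$ with Lipschitz gradients and a Lipschitz curve $x:J\to\mathbb R^n$, such that $a(t):=\nabla\phi_t(x(t))$ is continuous.

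Put $\varepsilon:=2^{-93}$. A system is *normalized* if $J=[-1,0]$, $x(0)=0$, and
$$
|x(t)-x(s)|\le|t-s|^{3/4},\qquad |\dot x+a|\le\varepsilon\ \text{ a.e.},\qquad \operatorname{dis}(\nabla\phi_t,\nabla\phi_s)\le\varepsilon|t-s|^{3/4}.
$$

For $[t_1-\tau,t_1]\subset J$ and $V\ge1$, define a rescaled system on $[-1,0]$ by
$$
\tilde x(t)=\frac{x(t_1+\tau t)-x(t_1)}{V\tau},\qquad \tilde\phi_t(y)=\frac{\phi_{t_1+\tau t}(x(t_1)+V\tau y)}{V^2\tau}.\tag{5}
$$
Velocities and gradients are divided by $V$. Since $V\ge1$, upper bounds on pseudo-distances are divided by $V\tau$. In particular, rescaling a normalized system with $V=\tau^{-1/4}$ gives another normalized system.

For an interval $I\subset[-1,0]$ of length $h$, let $x_I$ and $a_I$ be the means of $x$ and $a$ over $I$. In a normalized system,
$$
|a_I|\le h^{-1/4}+\varepsilon\le2h^{-1/4}.\tag{6}
$$

**Lemma 3.1.** *In a normalized system, for every interval $I$ of length $h>0$, every $r\in I$, every $z\in\mathbb R^n$ and $c=\nabla\phi_r(z)$,*
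$$
\langle a_I-c,x_I-z\rangle\ge-28\big(h^{1/2}+h^{3/4}|c|\big).
$$

*Proof.* Let $M\ge0$ be the least constant that can replace $28$ for the given system. We first check that $M$ is finite. For $t\in I$,
$$
\langle a(t)-c,x(t)-z\rangle\ge-h^{3/4}(1+\|a\|_\infty+|c|).
$$
The mean of the left side differs from $\langle a_I-c,x_I-z\rangle$ by the mean of $\langle a,x-x_I\rangle$, which has modulus at most $\|a\|_\infty h^{3/4}$. Thus $M\le1+2\|a\|_\infty$.

Now divide $I$ into $64$ equal intervals $I_j$ and choose $r_j\in I_j$. Apply Lemma 2.3 to the pair $(x_{I_j},a_{I_j})$, with
$$
\phi=\phi_{r_j},\quad \psi=\phi_r,\quad g=M(h/64)^{1/2},\quad\delta=M(h/64)^{3/4},\quad d=h^{3/4}.
$$
By (6), $|a_{I_j}|\le2(h/64)^{-1/4}\le6h^{-1/4}$. Hence $2g$ and $\delta|a_{I_j}|$ are each at most $Mh^{1/2}/4$, and
$$
\langle a_{I_j}-c,x_{I_j}-z\rangle\ge-\Big(\frac M2+8\Big)h^{1/2}-\Big(\frac M2+3\Big)h^{3/4}|c|.
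$$
The average of the left side over $j$ equals
$$
\langle a_I-c,x_I-z\rangle+\frac1{64}\sum_j\langle a_{I_j},x_{I_j}-x_I\rangle,
$$
and the last term is at most $6h^{1/2}$. Therefore $M\le M/2+14$. ∎

**Lemma 3.2.** *For every normalized system there is a solution of $\dot u=-\nabla\phi_0(u)$ on $[-\frac12,0]$ such that*
$$
|x-u|\le2^{-25}\quad\text{and}\quad|\dot u|\le2\qquad\text{on }[-\tfrac12,0].
$$

*Proof.* Put $h=\varepsilon^{4/3}$ and $t_*=-1+h$. For $t\in[t_*,0]$, let $\bar x(t)$ and $\bar a(t)$ be the means over $[t-h,t]$. Then
$$
|\bar x-x|\le\varepsilon,\qquad|\dot{\bar x}+\bar a|\le\varepsilon,\qquad|\bar a|\le2\varepsilon^{-1/3}.
$$
Apply Lemma 3.1 with $r=t$, and then Lemma 2.3 with $g=28\varepsilon^{2/3}$, $\delta=28\varepsilon$ and $d=\varepsilon$. For every $z$ and $c=\nabla\phi_0(z)$, this gives
$$
\langle\bar a(t)-c,\bar x(t)-z\rangle\ge-116\,\varepsilon^{2/3}-31\,\varepsilon|c|.\tag{7}
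$$

Choose $z$ so that $z+hc=\bar x(t_*)+h\bar a(t_*)$, which is possible by maximal monotonicity. Write $|c-\bar a(t_*)|=\theta\varepsilon^{-1/3}$. Then (7) gives $\theta^2\le116+31(2+\theta)$, so $\theta\le36$. Hence
$$
|c|\le38\,\varepsilon^{-1/3},\qquad|z-\bar x(t_*)|\le36\,\varepsilon.
$$

Let $u$ be the gradient flow of $\phi_0$ with $u(t_*)=z$, and let $D=\max_{[t_*,0]}|\bar x-u|$. Since $|\nabla\phi_0(u)|\le|c|$, inequality (7) at the point $u(t)$ gives
$$
\frac12\frac d{dt}|\bar x-u|^2\le\varepsilon D+1294\,\varepsilon^{2/3}.
$$
Thus $D^2\le(36\varepsilon)^2+2\varepsilon D+2588\,\varepsilon^{2/3}$. It follows that $D\le51\,\varepsilon^{1/3}$ and $|x-u|\le52\,\varepsilon^{1/3}\le2^{-25}$ on $[t_*,0]$.

Finally, by Lemma 2.2, on $[-\frac12,0]$ we have
$$
|\dot u|\le\frac{|u(-\frac12)-u(t_*)|}{\frac12-h}\le\frac{2^{-3/4}+2^{-24}}{\frac12-h}\le2.\qquad∎
$$

**Lemma 3.3.** *Suppose that a normalized system satisfies $|x(t)-x(s)|>\frac12(t-s)^{3/4}$ for some $-\frac12\le s<t\le0$. Then there is a point $y$ such that, with $b=\nabla\phi_0(y)$,*
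$$
|y|\le1,\qquad|b|\le2,\qquad\langle b,y\rangle\ge2^{-24}.\tag{8}
$$

*Proof.* Suppose first that $t-s\le2^{-13}$, and put $\tau=2^{12}(t-s)\le\frac12$. Rescale the interval $[t-\tau,t]$ with $V=\tau^{-1/4}$ and apply Lemma 3.2. This gives
$$
|x(t)-x(s)|\le\tau^{3/4}\big(2\cdot2^{-12}+2\cdot2^{-25}\big)\le\tfrac12(t-s)^{3/4},
$$
contrary to the hypothesis. Hence $t-s>2^{-13}$, and so $|x(t)-x(s)|>2^{-11}$.

Let $u$ be given by Lemma 3.2 for the original system. Then $|u(t)-u(s)|\ge2^{-12}$. Put $y=u(-\frac12)$, so that $|y|\le1$ and $|b|\le2$. Convexity, Lemma 2.2 and the Cauchy–Schwarz inequality give
$$
\langle b,y-u(0)\rangle\ge\phi_0(y)-\phi_0(u(0))=\int_{-1/2}^0|\dot u|^2\ge2^{-23}.
$$
Since $|u(0)|\le2^{-25}$, (8) follows. ∎

### 3.2 The speed estimate

The constants so far do not depend on $n$. We now show that each large increase of speed produces a new gradient direction, and we count these directions.

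**Proposition 3.1.** *Consider a system on $(-\infty,0]$ whose curve $x$ is bounded. Suppose that $|\dot x+a|\le F$ a.e. and*
$$
\operatorname{dis}(\nabla\phi_t,\nabla\phi_s)\le L_1|t-s|+\ell\,|x(t)-x(s)|.
$$
*Then $2^k|x(0)-x(-2^{-k})|\le K_n(1+L_1+F)$ for every $k\in\mathbb Z$.*

*Proof.* We may assume that $x(0)=0$. Let $P_k$ be the $\frac34$-Hölder seminorm of $x$ on $[-2^{-k},0]$, and put $H_k=2^{k/4}P_k$. The sequence $(P_k)$ is bounded and nonincreasing. Therefore
$$
H_{k+1}\le2^{1/4}H_k,\qquad\lim_{k\to-\infty}H_k=0,\qquad 2^k|x(-2^{-k})|\le H_k.
$$
Put
$$
V_*=2^{94}(1+L_1+F),\qquad p=2^{28n},\qquad R_i=2^{29i+1}V_*\quad(0\le i\le p).
$$
Since $R_p\le K_n(1+L_1+F)$, it suffices to prove that $\sup_kH_k\le R_p$. Suppose that this fails.

Let $k_i$ be the least $k$ with $H_{k+1}>R_i$. Put $\tau_i=2^{-k_i}$ and $V_i=H_{k_i}$. Then
$$
V_*\le R_i/2<V_i\le R_i<H_{k_i+1}.
$$
Apply (5) with $t_1=0$, $\tau=\tau_i$ and $V=V_i$. The resulting system is normalized, because $F/V_i\le\varepsilon$ and $L_1/V_i+\ell\le\varepsilon$. Its Hölder seminorm on $[-\frac12,0]$ is $P_{k_i+1}/P_{k_i}>2^{-1/4}>\frac12$. Lemma 3.3 therefore provides vectors $y_i,b_i$ satisfying (8) and, in the original variables,
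$$
\nabla\phi_0(V_i\tau_iy_i)=V_ib_i.
$$

Let $i<j$, and put $\lambda=V_i/V_j\le2^{-28}$. Since $k_j\ge k_i$, we have $V_j\tau_j^{1/4}=P_{k_j}\le P_{k_i}=V_i\tau_i^{1/4}$. Hence
$$
\nu:=\frac{V_j\tau_j}{V_i\tau_i}\le\lambda^3.
$$
Monotonicity of $\nabla\phi_0$ gives $\langle b_j-\lambda b_i,\nu y_j-y_i\rangle\ge0$. Thus
$$
\langle b_j,y_i\rangle\le2\nu+2\lambda\nu+2\lambda\le2^{-25}.
$$
Together with (8), this yields $|b_i-b_j|\ge\langle b_i-b_j,y_i\rangle\ge2^{-25}$.

We have found $p+1$ points of $2\mathbb B$ at mutual distances at least $2^{-25}$. A comparison of volumes shows that there are at most $(1+2^{27})^n\le p$ such points, a contradiction. ∎

*Proof of Theorem 3.1.* By Lemma 2.1 and the $1/\mu$-Lipschitz property, the map $(t,x)\mapsto A^\mu_{t,x}(x)$ is continuous. Peano's theorem gives a maximal $C^1$ solution of
$$
\dot x_\mu=f(t,x_\mu)-a_\mu(t),\qquad a_\mu(t):=A^\mu_{t,x_\mu(t)}(x_\mu(t)),\qquad x_\mu(t_0)=x_0.
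$$
Let $\phi_t$ be the Moreau envelope of $\varphi_{t,x_\mu(t)}$. For $t\le t_0$, put $x_\mu(t)=x_0$ and $\phi_t=\phi_{t_0}$.

Fix $t>t_0$ in the interval of existence. After a shift of time, the system on $(-\infty,t]$ satisfies the hypotheses of Proposition 3.1, by Lemma 2.1, with
$$
F=|A^0_{t_0,x_0}(x_0)|+\max_{t_0\le s\le t}|f(s,x_\mu(s))|.
$$
Letting $k\to\infty$ shows that $x_\mu$ satisfies (4). Now apply Assumption 2 and Gronwall's inequality to $\max_{s\le t}|x_\mu(s)|$. We find that $x_\mu$ exists on $[t_0,T]$, and that $x_\mu$, $\dot x_\mu$ and $a_\mu$ are bounded uniformly in $\mu$.

Along a sequence $\mu\to0$, the curves $x_\mu$ converge uniformly to a Lipschitz curve $x$ satisfying (4). Moreover, $a_\mu$ converges weakly in $L^2$ to $a:=f(\cdot,x)-\dot x$.

Let $t<T$ be a Lebesgue point of $a$, and let $c\in A_{t,x(t)}(z)$. We have $a_\mu(s)\in A_{s,x_\mu(s)}(x_\mu(s)-\mu a_\mu(s))$. Hence (2) and the uniform bounds give, for $s\in[t,t+h]$,
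$$
\langle a_\mu(s)-c,x(t)-z\rangle\ge-C\big(h+\mu+\|x_\mu-x\|_\infty\big),
$$
with $C$ independent of $s$, $h$ and $\mu$. Average over $s$, let $\mu\to0$, and then let $h\to0$. We obtain $\langle a(t)-c,x(t)-z\rangle\ge0$. By maximality, $a(t)\in A_{t,x(t)}(x(t))$. ∎

**Remark 3.1.** (i) The uniqueness argument of [10, Theorem 3.2] does not use (3). Under its additional hypotheses of hypo-monotonicity and local Lipschitz continuity of $f$ in the state, the solution above is therefore unique.

(ii) Estimate (4) fails for general maximal monotone operators, even with $L_1=L_2=0$. In $\mathbb C=\mathbb R^2$, take $A(y)=i\omega y$ and $f(t)=e^{-i\omega t}$. The solution from $0$ is $te^{-i\omega t}$, and its speed at $t=1$ exceeds $\omega$.

**Remark 3.2.** For $n=1$, existence holds for every $L_2<1$. Consider the regularized solution, with $F$ as above, and put $R=F+1+2L_1/(1-L_2)$. Suppose that $|a_\mu(t)|>R$, and let $s<t$ be the last time at which $|a_\mu(s)|=R$. On $[s,t]$, the point moves in the direction opposite to $a_\mu$, with speed at least $R-F$. Dividing the inequality given by (2) and Lemma 2.1 by $|x_\mu(t)-x_\mu(s)|$ yields
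$$
|a_\mu(t)|-R\le\frac{1+L_2}2\,\big(1+|a_\mu(t)|+R\big).
$$
This bounds $|a_\mu(t)|$ by an affine function of $F$. The rest of the proof is unchanged.

## 4 Limits of the existence result

### 4.1 Nonexistence below the classical threshold

The following example uses only quadratic functions restricted to discs. The state shifts the disc and turns the axes of the quadratic function. Together, these two effects produce a circular orbit that can be traversed at arbitrarily high speed.

**Theorem 4.1 (Nonexistence).** *Let $n\ge2$ and $T=1$. There are data satisfying Assumptions 1 and 2 with $L_1=3$ and $L_2=12/13$, for which $(0,0)$ is admissible, but (1) has no solution starting from $(0,0)$ on any interval $[0,\delta]$, $\delta>0$.*

*Proof.* It suffices to treat $\mathbb R^2=\mathbb C$. In higher dimensions, let the data ignore the remaining coordinates.

**Step 1: the data.** Put $\sigma=\sin\gamma=5/13$ and $L=\cos\gamma=12/13$, with $0<\gamma<\pi/4$. Let $G=Le^{i\gamma}$, so that $1-G=-i\sigma e^{i\gamma}$. For $|\zeta|\le1$, the function
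$$
q_\zeta(u)=\tfrac12|u|^2+\tfrac\sigma2\operatorname{Re}(\bar\zeta u^2)
$$
is convex, with gradient $Q_\zeta u=u+\sigma\zeta\bar u$. For $u\ne0$, the angle between $Q_\zeta u$ and $u$ is at most $\gamma$.

Divide $(0,1]$ into the blocks $[\tau,5\tau]$, where $\tau=5^{-k}$ and $k\ge1$. On each block define
$$
\begin{aligned}
\rho(t)&=\tau\min\{t-\tau,\ \tau,\ 5\tau-t\},\\
f(t)&=8\,\big(\min\{t-2\tau,\ 3\tau-t\}\big)_+,\\
\lambda(t)&=\tau^{-2}\big(\min\{t-3\tau,\ 4\tau-t\}\big)_+,\qquad\omega(t)=e^{\lambda(t)}-1,\\
\zeta(x)&=ie^{i\gamma}\big(\operatorname{proj}(x/(2\tau^2),\mathbb B)\big)^2.
\end{aligned}
$$
Set
$$
\varphi_{t,x}(y)=\begin{cases}\omega(t)\,q_{\zeta(x)}(y-Gx)&\text{if }|y-Gx|\le\rho(t),\\+\infty&\text{otherwise.}\end{cases}
$$
At the ends of the blocks, $\varphi_{t,x}$ is the indicator function of $\{Gx\}$. We use the same definition at $t=0$, with $\rho(0)=f(0)=0$. Then $f$ is continuous, $\rho$ is $1$-Lipschitz, and $(0,0)$ is admissible.

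**Step 2: verification of (2).** Let $a\in A_{t,x}(y)$ and $b\in A_{t',x'}(y')$. Put $u=y-Gx$, $u'=y'-Gx'$ and $d=u-u'$. Primes will mark quantities evaluated at $(t',x')$. We have
$$
\langle a-b,y-y'\rangle\ge\langle a-b,d\rangle-L|a-b|\,|x-x'|.\tag{9}
$$
If $t$ and $t'$ are not in a common block, then $\rho$ vanishes somewhere between them. Hence $|d|\le\rho+\rho'\le|t-t'|$, and the required inequality follows from (9).

Suppose now that they are in a common block, with $\omega\ge\omega'$. Write
$$
a=\omega Q_\zeta u+\nu,\qquad b=\omega'Q_{\zeta'}u'+\nu',\qquad \nu\in N_{\rho\mathbb B}(u),\quad \nu'\in N_{\rho'\mathbb B}(u').
$$
Either $u=0$, or $\nu$ is a nonnegative multiple of $u$. In both cases $|a|\ge\max\{\omega|Q_\zeta u|,|\nu|\}$, and the same holds for $b$. With $E=\langle Q_\zeta u-Q_{\zeta'}u',d\rangle$, we have
$$
\langle a-b,d\rangle=\omega'E+(\omega-\omega')\langle Q_\zeta u,d\rangle+\langle\nu-\nu',d\rangle.
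$$
The last term is at least $-|\rho-\rho'|(|\nu|+|\nu'|)\ge-|t-t'|(|a|+|b|)$. For the middle term, use
$$
\omega-\omega'\le(1+\omega)\tau^{-2}|t-t'|,\qquad|d|\le2\tau^2,\qquad|Q_\zeta u|\le1.
$$
They show that it is at least $-2|t-t'|(1+|a|)$. In view of (9), it remains to prove that
$$
\omega'E\ge-L|x-x'|\,\big(|a|+|b|-|a-b|\big).\tag{10}
$$

We may assume that $\omega'E<0$. Put $M=(|u|+|u'|)/2\le\tau^2$. Since $E\ge|d|^2-2\sigma M|d|$, we have $|d|<2\sigma M$. Consequently,
$$
\min\{|u|,|u'|\}>(1-\sigma)M.
$$
The angle $\theta$ between $u$ and $u'$ satisfies $2M\sin(\theta/2)\le|d|$, so $\theta<2\gamma$. The angle between $a$ and $b$ is therefore less than $4\gamma$. It follows that
$$
|a|+|b|-|a-b|\ge2(1-\sin2\gamma)\min\{|a|,|b|\}\ge2(1-\sin2\gamma)(1-\sigma)^2\omega'M.\tag{11}
$$

On the other hand,
$$
\zeta\bar u-\zeta'\bar u'=\tfrac12(\zeta+\zeta')\bar d+\tfrac12(\zeta-\zeta')(\bar u+\bar u').
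$$
Also $|\zeta-\zeta'|\le2$ and $|\zeta-\zeta'|M\le|x-x'|$. Hence
$$
E\ge(1-\sigma)|d|^2-\sigma|\zeta-\zeta'|M|d|\ge-\frac{\sigma^2|\zeta-\zeta'|^2M^2}{4(1-\sigma)}\ge-\frac{\sigma^2}{2(1-\sigma)}M|x-x'|.\tag{12}
$$
Now (10) follows from (11) and (12), because
$$
\frac{\sigma^2}{2(1-\sigma)}=\frac{25}{208}<\frac15<\frac{75264}{371293}=2L(1-\sin2\gamma)(1-\sigma)^2.
$$

**Step 3: every solution would have infinite length.** Let $x$ be a solution on $[0,\delta]$, and consider a block with $5\tau\le\delta$. The constraint gives $\sigma|x(t)|\le\rho(t)$ a.e., and hence everywhere. Thus $x(\tau)=0$.

On $(\tau,2\tau)$ we have $f=\omega=0$, so $-\dot x$ is a nonnegative multiple of $(1-G)x$. Since $\langle(1-G)x,x\rangle=\sigma^2|x|^2$, the norm $|x|$ is nonincreasing there. Hence $x(2\tau)=0$.

On $[2\tau,4\tau]$ we have $\rho=\tau^2$. In the open disc $\sigma|x|<\tau^2$, the inclusion is the Lipschitz equation
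$$
\dot x=f(t)-\omega(t)\,Q_{\zeta(x)}\big((1-G)x\big).
$$
On $[2\tau,3\tau]$ its solution is $\int_{2\tau}^tf$, which ends at $2\tau^2$. For $|x|=2\tau^2$, direct substitution gives
$$
Q_{\zeta(x)}\big((1-G)x\big)=-i\sigma e^{i\gamma}x-\sigma^2x=-i\sigma Lx.
$$
On $[3\tau,4\tau]$ the solution is therefore
$$
x(t)=2\tau^2\exp\Big(i\sigma L\int_{3\tau}^t\omega\Big).
$$
This trajectory stays inside the open disc, since $2\sigma<1$. By uniqueness for Lipschitz equations, the given solution coincides with it.

Finally, $\lambda\ge1/(4\tau)$ on half of $[3\tau,4\tau]$. Thus
$$
\int_{3\tau}^{4\tau}|\dot x|\ge\sigma L\,\tau^3\big(e^{1/(4\tau)}-1\big)\longrightarrow\infty\qquad\text{as }\tau\to0.
$$
This contradicts $\dot x\in L^1(0,\delta)$. ∎

### 4.2 The dependence on the dimension

The speed bound in [10] does not depend on $n$, but it depends on $c_A$. The next result shows that a bound independent of $c_A$ must be doubly exponential in $n$.

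**Theorem 4.2 (Lower bound for the speed).** *For every $L\in(0,1)$ there is $c>0$ with the following property. For all sufficiently large $n$, there are a convex function $\phi$ on $\mathbb R^n$ with bounded Lipschitz gradient and an $L$-Lipschitz map $g:\mathbb R^n\to\mathbb R^n$ such that:*

*(i) the operators $A_x=\nabla\phi(\cdot-g(x))$ satisfy Assumption 1 with $L_1=0$ and $L_2=L$;*

*(ii) the unique solution of $\dot x=-A_x(x)$, $x(0)=0$, satisfies*
$$
\max_{[0,1]}|\dot x|\ge e^{e^{cn}}\,\big(1+|A_0(0)|\big).
$$

*Proof.* For any such $\phi$ and $g$, monotonicity gives $\operatorname{dis}(A_x,A_{x'})\le|g(x)-g(x')|$. This proves (i). Uniqueness holds because the vector field is Lipschitz. We construct the trajectory first, and then $\phi$ and $g$.

**Step 1: the velocities.** Fix an integer $m\ge10^4/L^2$. Put
$$
q=1+\frac1m,\qquad\beta=\frac1m,\qquad\delta=\frac{\beta^2}3,\qquad N=\big\lfloor e^{(n-1)\delta^2/4}\big\rfloor,
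$$
with $n$ so large that $N>m$. Fix a unit vector $e_0$. There are unit vectors $\xi_1,\dots,\xi_N$ orthogonal to $e_0$ with $|\langle\xi_i,\xi_j\rangle|\le\delta$ for $i\ne j$. Indeed, for independent normalized random sign vectors in $\mathbb R^{n-1}$, Hoeffding's inequality bounds the probability of failure by $N(N-1)e^{-(n-1)\delta^2/2}<1$.

Define $z_k=q^k(\xi_k+\beta e_0)$ and $v_k=z_1+\dots+z_k$. Then $|z_k|\le2q^k$. Since $\langle z_i,z_j\rangle\ge0$, for $k\ge m$ we have
$$
|v_k|^2\ge\sum_{i=k-m+1}^kq^{2i}\ge\frac m8\,q^{2k}.\tag{13}
$$
For $m<k\le N$, put
$$
w_k=\sum_{i=1}^{k-2}q^i(\xi_i-\beta e_0)+\theta_k\xi_k,\qquad\theta_k=\sum_{i=1}^{k-2}q^i\big(\beta^2-\langle\xi_i,\xi_k\rangle\big).
$$
With $S_k=\sum_{i=1}^{k-2}q^i\le mq^k$, we have $0\le\theta_k\le4\delta S_k$. If $j=k-1$ or $j>k$, then
$$
\langle w_k,\xi_j+\beta e_0\rangle\le(-2\delta+4\delta^2)S_k<0.
$$
Together with the choice of $\theta_k$, this gives
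$$
\langle z_k,w_k\rangle=0,\qquad\langle z_j,w_k\rangle<0\quad\text{if }j=k-1\text{ or }j>k.\tag{14}
$$
We also have
$$
|v_k-w_k|\le|z_k|+|z_{k-1}|+2\beta S_k+\theta_k\le7q^k.\tag{15}
$$

**Step 2: the potential.** Let $I_{m+1},\dots,I_N$ be consecutive closed intervals starting at $0$, with $|I_k|=\kappa^k$. The number $\kappa\in(0,\frac12)$ will be chosen small in terms of the finitely many vectors above. All these intervals lie in $[0,1]$.

On $I_k$, let $v(t)$ move affinely from $v_{k-1}$ to $v_k$. Define $x$ and $u$ by $x(0)=u(0)=0$, $\dot x=v$, and $\dot u=w_k$ on $I_k$.

For $m<j\le N$, let $h_j$ be the affine function with gradient $-z_j$ that vanishes on $u(I_j)$. It exists by (14). Also by (14), $h_j(u(t))$ increases before $I_j$, so it is nonpositive there. It increases at a positive rate on $I_{j+1}$, and the later intervals have total length at most $2\kappa|I_{j+1}|$. For small $\kappa$, it is therefore nonnegative after $I_j$. Define
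$$
\psi(y)=\max_{m\le k\le N}\Big(-\langle v_m,y\rangle+\sum_{j=m+1}^kh_j(y)\Big).
$$
The $k$-th affine function in this maximum has gradient $-v_k$. At $u(t)$ with $t\in I_k$, the signs of the $h_j$ show that both indices $k-1$ and $k$ attain the maximum. Thus $-v(t)\in\partial\psi(u(t))$.

Let $\phi$ be the Moreau envelope of $\psi$ with parameter $\mu=\kappa^N/2$. Its gradient is bounded and Lipschitz, and
$$
\nabla\phi\big(u(t)-\mu v(t)\big)=-v(t).\tag{16}
$$

**Step 3: the state dependence.** Put $p=x-u+\mu v$. By (15) and the choice of $\mu$, we have $|\dot p|\le10q^k$ on $I_k$.

Let $s\in I_k$ and $t>s$. Let $t'$ be the smaller of $t$ and the right end of $I_{k+1}$, with $t'=t$ if $k=N$. On $[s,t']$ we have $|\dot p|\le11q^k$ and $|v-v_k|\le3q^k$. By (13),
$$
\Big\langle v,\frac{v_k}{|v_k|}\Big\rangle\ge\frac{\sqrt m}4\,q^k\qquad\text{on }[s,t'].
$$
Moreover $t-t'\le2\kappa(t'-s)$, and the bounds on $|\dot p|$ and $|v|$ do not depend on $\kappa$. For small $\kappa$, we conclude that
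$$
|p(t)-p(s)|\le12q^k(t'-s),\qquad|x(t)-x(s)|\ge\frac{\sqrt m}5\,q^k(t'-s).
$$
Hence $g(x(t)):=p(t)$ is well defined and $L$-Lipschitz on the curve. By Kirszbraun's theorem [7], it extends to an $L$-Lipschitz map of $\mathbb R^n$.

By (16), $\dot x=-\nabla\phi(x-g(x))$. Finally, $|A_0(0)|=|v_m|\le6m$, whereas the final speed is $|v_N|\ge q^N\ge e^{N/(2m)}$. This proves (ii) with $c=\delta^2/5$. ∎

## 5 Applications to sweeping processes and Lur'e systems

### 5.1 Sweeping processes with soft walls

Let $\phi$ be a proper lower semicontinuous convex function on $\mathbb R^n$. Let $C(t,x)$ be nonempty compact convex sets with
$$
d_H(C(t,x),C(s,y))\le L_1|t-s|+L_2|x-y|,
$$
and put
$$
\varphi_{t,x}(y)=\min_{z\in C(t,x)}\phi(y-z).
$$
The indicator function of $\{0\}$ gives the state-dependent sweeping process. The choice $\phi(u)=-\log(1-|u|^2)$ gives a barrier around the moving set. Its gradient is unbounded on a bounded set, so (3) fails.

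**Corollary 5.1.** *If $L_2\le\ell$ and Assumption 2 holds, then (1) with $A_{t,x}=\partial\varphi_{t,x}$ has a Lipschitz solution on $[t_0,T]$ for every admissible initial condition.*

*Proof.* The function $\varphi_{t,x}$ is proper, lower semicontinuous and convex. If $a\in\partial\varphi_{t,x}(y)$ and $z$ attains the minimum, then $a\in\partial\phi(y-z)\cap N_{C(t,x)}(z)$. For two such triples, with sets $C$ and $C'$,
$$
\langle a-a',y-y'\rangle\ge\langle a-a',z-z'\rangle\ge-d_H(C,C')\,(|a|+|a'|).
$$
Thus Assumption 1 holds, and Theorem 3.1 applies. ∎

### 5.2 Lur'e systems with subdifferential feedback

Consider the system
$$
\dot x=f(t,x)+C^T\lambda,\qquad\lambda\in-F_{t,x}(Cx+D\lambda),\qquad x(t_0)=x_0.\tag{17}
$$
Here $F_{t,x}=\partial\psi_{t,x}$, with $\psi_{t,x}$ proper, lower semicontinuous and convex on $\mathbb R^m$. In [10], condition (3) is obtained from a range condition on the feedback (Assumption 5 there). For $D=0$, that condition forces $0\in F_{t,x}(Cy)$ whenever this set is nonempty. In the following symmetric setting, it can be omitted.

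**Corollary 5.2.** *Let $D$ be symmetric positive semidefinite, and let $|C^Tp|\ge\sigma|p|$ for all $p\in\mathbb R^m$ and some $\sigma\in(0,1]$. Suppose that $F_{t,x}$ satisfies (2) with $L_2\le\sigma\ell$, and that Assumption 2 holds. If $(F_{t_0,x_0}^{-1}+D)^{-1}Cx_0\ne\emptyset$, then (17) has a solution on $[t_0,T]$ with $x$ Lipschitz and $\lambda$ essentially bounded.*

*Proof.* System (17) is problem (1) with $A_{t,x}=C^T(F_{t,x}^{-1}+D)^{-1}C$. Since $C$ is onto, this operator is the subdifferential of
$$
\big(\psi_{t,x}^*+\tfrac12\langle D\cdot,\cdot\rangle\big)^*\circ C.
$$
Let $p\in F(Cy-Dp)$ and $p'\in F'(Cy'-Dp')$, where $\operatorname{dis}(F,F')\le d$. Since $D$ is positive semidefinite,
$$
\langle C^Tp-C^Tp',y-y'\rangle\ge-d(1+|p|+|p'|)\ge-\frac d\sigma\big(1+|C^Tp|+|C^Tp'|\big).
$$
Theorem 3.1 therefore applies. As $C^T$ is injective, $\lambda$ is determined by $C^T\lambda=\dot x-f(t,x)$, so it is measurable and essentially bounded. ∎

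## 6 Conclusion

For subdifferentials in $\mathbb R^n$, the growth condition in Le's existence theorem can be removed when the Lipschitz constant in the state is below an absolute threshold. For $n\ge2$ it cannot be removed on the whole range $L_2<1$, even for local existence. For each fixed $L_2\in(0,\ell]$, the best constant in the speed estimate (4) is $\exp(\exp(\Theta(n)))$. Our two bounds on $\ell_n$ are far apart, and we have not determined its value for any $n\ge2$.

## References

[1] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[2] R. S. Burachik, C. A. Sagastizábal, B. F. Svaiter, ε-enlargements of maximal monotone operators: theory and applications, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999, 25–43.

[3] M. K. Camlibel, L. Iannelli, A. Tanwani, Convergence of proximal solutions for evolution inclusions with time-dependent maximal monotone operators, arXiv:1903.10803.

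[4] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.* 25 (2015), 1211–1239.

[5] A. Jourani, M. Torres-Valdebenito, Maximal monotone differential inclusions with Volterra and one-sided Lipschitz perturbations under nonlocal initial conditions and applications, arXiv:2609.27414.

[6] N. Kenmochi, Solvability of nonlinear evolution equations with time-dependent constraints and applications, *Bull. Fac. Educ. Chiba Univ.* 30 (1981), 1–87.

[7] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.* 22 (1934), 77–108.

[8] M. Kunze, M. D. P. Monteiro Marques, BV solutions to evolution problems with time-dependent domains, *Set-Valued Anal.* 5 (1997), 57–72.

[9] M. Kunze, M. D. P. Monteiro Marques, On parabolic quasi-variational inequalities and state-dependent sweeping processes, *Topol. Methods Nonlinear Anal.* 12 (1998), 179–191.

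[10] B. K. Le, Well-posedness and nonsmooth Lyapunov pairs for state-dependent maximal monotone differential inclusions, arXiv:1903.01815.

[11] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* 38 (1991), 211–227.

[12] F. Selamnia, D. Azzam-Laouir, M. D. P. Monteiro Marques, Evolution problems involving state-dependent maximal monotone operators, *Appl. Anal.* 101 (2022), 297–313.

[13] A. A. Vladimirov, Nonstationary dissipative evolution equations in a Hilbert space, *Nonlinear Anal.* 17 (1991), 499–518.

[14] L. C. Young, An inequality of the Hölder type, connected with Stieltjes integration, *Acta Math.* 67 (1936), 251–282.
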